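\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Fld}{\mathbb{F}}
\newcommand{\assume}{\mathbf{assume}}
\newcommand{\while}{\mathbf{while}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\inc}{\mathbf{inc}\,}
\newcommand{\Terms}{\mathsf{Terms}}

\begin{document}

\title{Which Ring and Commutative Semigroup Identities Admit Decidable Coherent Verification?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coherent Verification Modulo Ring and Semigroup Identities}
\institute{}
\maketitle

\begin{abstract}
Coherent programs work over infinite data domains and can nevertheless be verified automatically. Mathur, Madhusudan and Viswanathan asked which axioms on the data domain preserve this property, and showed that commutativity does while associativity does not. For postconditions in which equality occurs only positively, we settle the question for every set of identities of commutative semigroups, commutative monoids or associative rings. In the first two cases, coherent verification is decidable exactly when the identities equate $xyz$ with a longer word. For rings, it is decidable exactly when they equate $xyz$ with an integer combination of longer words and imply $mx=0$ for some $m\geq1$. Thus it is decidable modulo the identities of $\Int/8$ or of $3\times3$ matrices over a finite field, and undecidable modulo those of $\Int/16$ or of $4\times4$ matrices. The same criterion determines when coherence can be checked, and the decidable theories can be combined over disjoint signatures. We also show that coherent verification is undecidable modulo every first-order theory that makes an operation associative and implies no law $x^i=x^j$ with $i<j$.
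\end{abstract}

\section{Introduction}

Verifying a program over an infinite data domain usually requires a person to supply loop invariants. Few natural classes of programs are known for which this help is unnecessary. One of them is the class of \emph{coherent} uninterpreted programs of Mathur, Madhusudan and Viswanathan~\cite{popl19}. A coherent program never recomputes a value that it has discarded, and never makes an assumption that newly equates a discarded value with another computed value. Under these restrictions, a finite automaton can tell feasible executions from infeasible ones.

Correctness often depends on properties of the operations, and the same authors went on to ask modulo which \emph{axioms} coherent verification stays decidable~\cite{axioms}. For functions they examined three axioms, with operations such as addition and multiplication in mind. Commutativity and the idempotence of a unary function preserve decidability. Associativity does not.

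\subsubsection*{Coherence and associativity:}
That negative result is inherited from the word problem for semigroups, and holds already for a single execution. It therefore says nothing about the associative theories that a verifier would most want to use. Single executions can be checked modulo associativity and commutativity (AC)~\cite{mayr}, modulo the axioms of abelian groups or commutative rings, and modulo the identities of any finite ring. For these theories, the question is whether coherence also makes loops manageable. We answer it for all of them, and locate the exact boundary within two infinite families of axioms.

\subsection*{Main Contributions}

Throughout, programs may use uninterpreted symbols besides the axiomatized ones, and postconditions use equality only positively (see Remark~\ref{rem:conv}). Say that a set of identities \emph{collapses triples} if it equates $xyz$ with a longer word or, in the case of rings, with an integer combination of longer words.

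We first prove two general undecidability theorems. Coherent verification is undecidable modulo any set of semigroup, monoid or ring identities that does not collapse triples. This covers AC and commutative rings, and also many theories whose finitely generated models are all finite. It is also undecidable modulo \emph{any} first-order theory that makes an operation associative and implies no law $x^i=x^j$ with $i<j$. This covers abelian groups, fields and Presburger arithmetic. In particular, no sound axiomatization of integer addition that includes associativity can restore decidability.

We then show that, for identities of commutative semigroups, commutative monoids and associative rings, there are no other obstacles. In all remaining cases, finite automata check both coherence and the feasibility of coherent executions. Rings are the difficult case. A nonzero element of a ring in such a class need not survive in any quotient of bounded size, so an automaton cannot simply guess a small countermodel. We replace the countermodel by a family of small \emph{approximate} models, whose errors can be compared by linear algebra.

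These results give a complete classification of the two families (Theorem~\ref{thm:main}). For example, coherent verification modulo the identities of a finite ring is decidable exactly when each of its nilpotent subrings has cube zero. The decidable theories can be combined, over disjoint signatures, with one another, with commutative and idempotent functions, and with reflexive, irreflexive, symmetric and transitive relations.

The body of the paper gives the statements and the main ideas. Complete proofs are in the Appendix.

\section{Illustrative Example}
\label{sec:example}

\begin{figure}[t]
\[
\begin{array}{l}
u_0:=x\cdot s;\quad u:=u_0;\quad z_0:=z;\\
\while\ (R(x))\ \{\ x:=\nxt(x);\ \ v:=x\cdot r;\ \ \assume(u=v);\ \ u:=x\cdot s\ \}\\
\while\ (R(z))\ \{\ v:=r\cdot z;\ \ z:=\nxt(z);\ \ w:=s\cdot z;\ \ \assume(v=w)\ \}\\
a:=u_0\cdot z_0;\quad b:=u\cdot z;\\
\texttt{@post: } a=b
\end{array}
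\]
\caption{A program that is coherent modulo AC. The symbols $\nxt$ and $R$ are uninterpreted.}
\label{fig:example}
\end{figure}

The program in Fig.~\ref{fig:example} walks along two lists. Write $x_i$ and $z_j$ for the successive values of $x$ and $z$. If the loops run $n$ and $m$ times, the program assumes
\[
x_i\,s=x_{i+1}\,r\quad(i<n),\qquad r\,z_j=s\,z_{j+1}\quad(j<m).
\]
Suppose that the product is associative and commutative. The loops compute each product once. Each assume equates two terms that are held in variables, and no other computed terms. So the program is coherent.

The assumptions nevertheless interact, through terms that are never computed:
\[
x_0\,s\,z_0=x_1\,r\,z_0=x_1\,s\,z_1=x_2\,r\,z_1=x_2\,s\,z_2=\cdots
\]
The postcondition follows exactly when $n=m$ (the ``only if'' is an instance of Lemma~\ref{lem:triples}). No finite automaton can check this. The outer factors act as two reading heads, and the middle factor as a state that they share.

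Further identities can destroy this mechanism. If the product is exclusive-or, the postcondition follows exactly when $n+m$ is even. We will determine which identities have such an effect.

\section{Preliminaries}

\subsection{Programs and Executions}

We use the setting of~\cite{axioms}. Programs have finitely many variables. They are built by sequencing, conditionals and while loops from the statements $x:=y$, $x:=f(\bar z)$ and $\assume(c)$. A condition $c$ is one of $x=y$, $x\neq y$, $R(\bar z)$ and $\neg R(\bar z)$. Constants are nullary functions. An \emph{execution} is a word of statements, with branch conditions recorded as assumes. The executions of a program form a regular language.

Each variable $x$ initially holds a constant $\widehat x$, so after an execution $\sigma$ it holds a ground term. Let $\Terms(\sigma)$ be the set of terms held at some time during $\sigma$. Let $\kappa(\sigma)$ be the set of ground literals that $\sigma$ assumes. For a set $\Aa$ of first-order sentences, $\sigma$ is \emph{feasible modulo} $\Aa$ if $\Aa\cup\kappa(\sigma)$ has a model. We write $t\cong_\sigma t'$ if $\Aa\cup\kappa(\sigma)\models t=t'$. A term of $\Terms(\sigma)$ is \emph{dropped} if no variable holds a $\cong_\sigma$-equivalent term after $\sigma$.

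Our reductions use nondeterministic choice. It abbreviates an assignment $c:=\nxt(c)$ followed by a test of $R(c)$, where $c$ is a dedicated variable and $\nxt$ and $R$ are uninterpreted. Whenever the successive values of $c$ are distinct, $R$ can be interpreted so as to make any given sequence of choices.

\subsection{Coherent Verification Modulo Axioms}

\begin{definition}[Coherence~\cite{axioms}]
An execution is \emph{coherent modulo} $\Aa$ if each of its prefixes $\sigma a$, with last statement $a$, satisfies the following.
\begin{description}
\item[Memoizing.] If $a$ is $x:=f(\bar z)$, the term it computes is not $\cong_\sigma$-equivalent to a term dropped in $\sigma$.
\item[Early assumes.] If $a$ is an assume, $t$ is dropped in $\sigma$ and $t'\in\Terms(\sigma)$, then $t\cong_{\sigma a}t'$ implies $t\cong_\sigma t'$.
\end{description}
A program is coherent if all its executions are.
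\end{definition}

Fix $\Aa$. The \emph{coherent verification problem} takes a coherent program and a postcondition $\varphi$. This is a Boolean combination of atoms $x=y$ and $R(\bar z)$ in which equalities occur only positively. The problem asks whether $\varphi$ holds at the end of every execution, in every model of $\Aa$ in which that execution is feasible. The \emph{coherence checking problem} asks whether a given program is coherent.

\begin{remark}
\label{rem:conv}
A negative equality in $\varphi$ amounts to a final equality assume, which has to be early like any other. We therefore require it to be written in the program.

One may also wish to exempt infeasible executions from coherence, since they entail every equality. This does not affect our results on verification. The decision procedure needs only the feasible executions to be coherent, and all executions in our reductions are feasible.
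\end{remark}

\subsection{Semigroup and Ring Identities}

A \emph{semigroup theory} is a set of identities in the signature $\{\cdot\}$ or $\{\cdot,1\}$ that implies the axioms of semigroups or monoids, respectively. It is \emph{commutative} if it implies $xy=yx$. A \emph{ring theory} is a set of identities in the signature $\{+,-,0,\cdot\}$, possibly with a unit $1$, that implies the axioms of associative rings. Rings need not be commutative, and subrings need not contain the unit.

\begin{definition}
A semigroup or ring theory \emph{collapses triples} if it implies an identity
\[
xyz=f(x,y,z).
\]
For semigroups, $f$ must be a word of length at least $4$. For rings, $f$ must be an integer combination, possibly zero, of words of length at least $4$.
\end{definition}

\section{Axioms that Defeat Coherence}
\label{sec:undec}

\subsection{Associativity without Collapse of Triples}

The mechanism of Section~\ref{sec:example} survives in every theory that does not collapse triples. Let $X,Y,Z$ be disjoint sets of constants. Let $\Gamma$ be a finite set of equations of the forms $xy=x'y'$ and $yz=y'z'$, where each letter comes from the corresponding set. Define a graph on $X\times Y\times Z$ as follows. An equation of the first form gives an edge from $(x,y,z)$ to $(x',y',z)$ for every $z$. One of the second form gives an edge from $(x,y,z)$ to $(x,y',z')$ for every $x$. Components are taken ignoring directions. By associativity, triples in the same component have equal products.

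\begin{lemma}
\label{lem:triples}
Let $E$ be a semigroup or ring theory that does not collapse triples. Let $(x,y,z)\in X\times Y\times Z$, and let $w$ be a word over $X\cup Y\cup Z$. If $E\cup\Gamma\models xyz=w$, then $w$ is a permutation of a triple in the component of $(x,y,z)$.
\end{lemma}

A coherent program can lay out two words, together with the moves of a two-head automaton that compares them. This yields a reduction from Post's correspondence problem (Appendix~\ref{app:triples}).

\begin{theorem}
\label{thm:triples}
Coherent verification is undecidable modulo every semigroup or ring theory that does not collapse triples.
\end{theorem}

\subsection{Associativity without Periodicity}

Lemma~\ref{lem:triples} fails for abelian groups, where cancellation gives additional equalities. A different construction handles this case, and applies to arbitrary first-order axioms.

\begin{theorem}
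\label{thm:periodic}
Let $\Aa$ be a set of first-order sentences, over any signature, which implies that $\cdot$ is associative and implies no law $x^i=x^j$ with $1\leq i<j$. Then coherent verification modulo $\Aa$ is undecidable.
\end{theorem}

The proof (Appendix~\ref{app:periodic}) simulates a counter machine. At time $t$, the value $c$ is stored as $h\,p^cq^{t-c}$, where $h$ identifies the counter. Setting $p=q$ satisfies every test and still keeps terms from different times apart, so one model witnesses coherence whatever the other axioms say. The simulation is arranged so that any cheating forces the postcondition.

\subsection{Checking Coherence}

The same obstacles affect the other problem studied in~\cite{axioms} (Appendix~\ref{app:check}).

\begin{theorem}
\label{thm:check}
Coherence checking is undecidable modulo every semigroup or ring theory that does not collapse triples. It is also undecidable modulo every ring theory that implies no law $mx=0$ with $m\geq1$.
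\end{theorem}

\section{Axioms that Admit Automata}
\label{sec:dec}

\subsection{Streamable Theories}

We describe automata in monadic second-order logic (MSO) over words. Every MSO formula can be effectively converted into a finite automaton~\cite{buchi}. MSO can quantify over labelings of the positions by a finite set, and can express transitive closure.

Precede each execution by one position for each variable. A \emph{node} is one of these initial positions or a position carrying a statement $x:=f(\bar z)$. Each node stands for the term created there. Variables point to nodes, and $x:=y$ copies a pointer. A non-initial node $o$ has a \emph{definition} $o=f(o_1,\dots,o_k)$, where the $o_i$ are the nodes of its arguments. The \emph{window} at a position consists of the nodes that variables point to just before or just after it. All these notions are MSO-definable.

An equivalence $\sim$ on nodes is \emph{local} if it is generated by pairs of nodes that share a window. We encode it by labeling each position with generating pairs from its window. The labels come from a finite set, and $\sim$ is MSO-definable from them.

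Let $E$ be a set of identities. Consider the presentation whose generators are the nodes, and whose relations are the pairs in $\sim$ and the definitions that use symbols in the signature of $E$. Call $\sim$ \emph{$E$-closed} if, modulo $E$, this presentation entails no equality between nodes outside $\sim$.

\begin{definition}
$E$ is \emph{streamable} if, given the alphabet of executions, one can compute an MSO formula which says that the encoded local equivalence is $E$-closed.
\end{definition}

The theory of an uninterpreted symbol is streamable. Closedness says that definitions with related arguments have related results, because a partial function on the classes extends to a total one. For a commutative symbol, we compare arguments up to exchange. For an idempotent unary $f$, we also require $o\sim o_1$ whenever $o=f(o_1)$ and $o_1$ is related to a result of $f$. The partial function then extends by the identity.

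\subsection{Commutative Semigroups and Monoids}

\begin{theorem}
\label{thm:semigroup}
Every commutative semigroup theory that collapses triples is streamable.
\end{theorem}

In a finitely generated model of such a theory, each product of three elements lies in a subgroup of bounded exponent. These elements are separated by characters with boundedly many values, which an automaton can guess. Equality among the other elements is a reachability question. Appendix~\ref{app:semigroup} gives the proof.

\subsection{Rings}

\begin{theorem}
\label{thm:ring}
Every ring theory that collapses triples and implies $mx=0$ for some $m\geq1$ is streamable.
\end{theorem}

The proof rests on a criterion for ideal membership. Let $E$ be such a theory, in the signature without unit. For a ring $S$ satisfying $E$, let $S^1=\Int/m\oplus S$ be the result of adjoining a unit. Call a model of $E$ \emph{small} if it has at most $c_E$ elements, where the constant $c_E$ is provided by the lemma below.

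Let $r_1,\dots,r_\ell$ be polynomials in a finite set $Y$ of generators. Given a small ring $S$ and a map $g:Y\to S$, a \emph{test} consists of
\begin{itemize}
\item a small ring $B$ and a surjective homomorphism $\beta:B\to S$, and
\item a map $h:Y\to B$ such that $\beta h=g$ and each $h(r_j)$ annihilates $\ker\beta$ on both sides.
\end{itemize}
A test need not satisfy the relations $r_j=0$. However, its errors $h(r_j)$ lie in the annihilator of $\ker\beta$, on which $S^1\otimes S^1$ acts. The element $s\otimes s'$ sends $b$ to $\tilde s\,b\,\tilde s'$, for any lifts $\tilde s,\tilde s'\in B^1$.

\begin{lemma}
\label{lem:ring}
There is a constant $c_E$, depending only on $E$, such that the following are equivalent for all $Y$ and all polynomials $u,r_1,\dots,r_\ell$ over $Y$.
\begin{enumerate}
\item $E$ and $r_1=\dots=r_\ell=0$ do not entail $u=0$.
\item There are a small $S$ and $g:Y\to S$ such that, for all $\lambda_1,\dots,\lambda_\ell\in S^1\otimes S^1$, some test has $h(u)\neq\sum_j\lambda_j\,h(r_j)$.
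\end{enumerate}
\end{lemma}

Every quantifier in (2) ranges over a fixed finite set or over labelings by such a set, so (2) can be expressed in MSO. To obtain the tests, we split a countermodel into pieces of bounded size and switch most of them off. Collapse of triples makes the value of a polynomial a function of degree at most five in the switches. If this function is nonzero, it is nonzero with at most five switches on. Appendix~\ref{app:ring} gives the proof.

\section{Combining Axioms}

Streamability gives the two kinds of automata used in~\cite{axioms}, for any disjoint combination of theories.

\begin{theorem}
\label{thm:combine}
Let $\Aa$ consist of finitely many streamable theories over disjoint signatures, together with any choice of reflexivity, irreflexivity, symmetry and transitivity axioms for finitely many relation symbols. For each alphabet of executions one can construct
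\begin{enumerate}
\item a finite automaton that accepts only feasible executions, and accepts every feasible coherent execution;
\item a finite automaton that accepts exactly the coherent executions.
\end{enumerate}
Coherent verification and coherence checking modulo $\Aa$ are decidable.
\end{theorem}

Coherence makes the equivalence $\cong_\sigma$ local. The first automaton guesses this equivalence, and each theory checks separately that it is closed (Appendix~\ref{app:combine}).

\section{The Classification}

\begin{theorem}
\label{thm:main}
For a commutative semigroup theory or a ring theory $E$, the following are equivalent.
\begin{enumerate}
\item Coherent verification modulo $E$ is decidable.
\item Coherence checking modulo $E$ is decidable.
\item $E$ collapses triples and, if it is a ring theory, implies $mx=0$ for some $m\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:semigroup}, \ref{thm:ring} and~\ref{thm:combine} show that (3) implies (1) and (2). Theorem~\ref{thm:check} shows that (2) implies (3). Theorem~\ref{thm:triples}, together with Theorem~\ref{thm:periodic} applied to addition, shows that (1) implies (3).\qed
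\end{proof}

\begin{corollary}
Coherent verification is decidable
\begin{enumerate}
\item modulo a set of commutative monoid identities iff they imply $x=x^k$ for some $k\geq2$;
\item modulo the identities of a finite ring $A$ iff $N^3=0$ for every nilpotent subring $N$ of $A$.
\end{enumerate}
For $A=\Int/n$, the condition says that no fourth power of a prime divides $n$. For the $n\times n$ matrices over a finite field, it says that $n\leq3$.
\end{corollary}

\begin{proof}
(1) The law $x=x^k$ gives $xyz=x^kyz$. Conversely, some variable occurs $k\geq2$ times in $f$, and we set the other two to $1$.

(2) Collapse of triples gives $N^3\subseteq N^4$, so $N^3=0$ when $N$ is nilpotent. Conversely, let $F$ be the ring of functions $A^3\to A$ generated, without unit, by the projections $x,y,z$. Let $J$ be its radical. At each point of $A^3$, the values of $J$ form a nilpotent subring of $A$, so $J^3=0$. Let $e\in F$ lift the unit of $F/J$. Then $(x-ex)(y-ey)(z-ez)=0$. Since $e$ is a polynomial without constant term, this identity collapses triples.

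The nilradical of $\Int/n$ is generated by the product of the primes dividing $n$. A nilpotent ring $N$ of $n\times n$ matrices has $N^n=0$, and the strictly upper triangular matrices have nonzero cube when $n\geq4$.\qed
\end{proof}

For example, semilattices, exclusive-or and Boolean rings are on the decidable side. The identities of saturating addition on the three elements $\{0,1,2\}$ are on the undecidable side.

\section{Related Work}

Coherence was introduced in~\cite{popl19} and extended to axioms in~\cite{axioms}, which is the closest earlier work. Govind, Shoham and Gurfinkel~\cite{govind} showed that the original automaton is correct only for unary functions, and gave another proof of decidability. Our proofs do not use that automaton. Formulations of coherence that track values through adjacent windows, close to our local equivalences, appear in~\cite{regular,jin}.

The tools behind Theorem~\ref{thm:combine} are standard. MSO over structures of bounded width is used in a similar way by Courcelle~\cite{courcelle} and by Madhusudan and Parlato~\cite{parlato}, and models are combined as in Nelson and Oppen~\cite{nelson}. Boja\'nczyk, Segoufin and Toru\'nczyk~\cite{amalgam} obtain decidable reachability from amalgamation. Our contribution on the positive side is the algebra of Theorems~\ref{thm:semigroup} and~\ref{thm:ring}.

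Another line of work obtains decidability by forbidding equality guards. M\"uller-Olm and Seidl~\cite{seidl} treat polynomial programs in this way, and Gulwani and Tiwari~\cite{gulwani} treat a class of theories with finitary unification. Our lower bounds show that coherence does not suffice to readmit these guards in arithmetic.

Reductions from two-head automata to program schemes go back to Luckham, Park and Paterson~\cite{lpp}. The derivation in Section~\ref{sec:example} is a zigzag in the style of Isbell~\cite{isbell}. Simulating machines in semigroup varieties is a classical method~\cite{kharlampovich}, which Sapir~\cite{sapir} applied to amalgams of finite semigroups. The replacement of disequalities in Lemma~\ref{lem:succ} uses Mal'cev's description of principal congruences by chains.

Identities that equate a product of variables with longer products are familiar from the theory of finite rings~\cite{kruse,lvov}. McKenzie~\cite{mckenzie} showed that the version for products of \emph{two} variables characterizes residually small varieties of rings. The boundary for coherent verification lies one degree higher.

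\section{Conclusions}

For identities of commutative semigroups, commutative monoids and rings, coherent verification is either undecidable or solvable by finite automata. Decidability of single executions does not predict which case holds. Neither does finiteness of the finitely generated models.

Two questions remain open. We have not classified the noncommutative semigroup theories that collapse triples, such as bands and groups of finite exponent. We have also not determined the complexity of the decidable cases, and we do not claim the polynomial space bounds of~\cite{axioms} for them. For unbounded arithmetic, Theorem~\ref{thm:periodic} shows that a decidable class needs a restriction on programs other than coherence alone.

\appendix

\section{Proofs from Section~\ref{sec:undec}}

\subsection{Proofs of Lemma~\ref{lem:triples} and Theorem~\ref{thm:triples}}
\label{app:triples}

\begin{proof}[of Lemma~\ref{lem:triples}]
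Let $C$ be the component of $(x,y,z)$. It is finite.

\emph{Semigroups and monoids.} Suppose that $E$ equates a product $abc$ of three distinct letters with a word $v$. We claim that $v$ is a permutation of $abc$. If $|v|\geq4$, substituting $a$ for all other letters outside $\{a,b,c\}$ shows that $E$ collapses triples. If $|v|\leq3$ and $v$ is not a permutation, then $v$ omits one of $a,b,c$. Substituting its square for that letter equates $v$, and hence $abc$, with a word of length $4$. This proves the claim.

A derivation of $xyz=w$ is a sequence of words. Each is $E$-equivalent to the previous one, or is obtained from it by replacing a factor using $\Gamma$. By the claim and induction, each is a permutation of a triple in $C$.

\emph{Rings.} Let $F$ be the free $E$-ring on $X\cup Y\cup Z$. Let $Q$ be the free $E$-ring on $a,b,c$, modulo the ideal spanned by the words of length at least $4$. By hypothesis, $abc\neq0$ in $Q$. Let $k_a,k_b,k_c$ be the endomorphisms of $Q$ that send the indicated letter to $0$ and fix the other two.

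For $t\in X\times Y\times Z$, let $p_t:F\to Q$ send the entries of $t$ to $a,b,c$ and all other generators to $0$. Define the additive map
\[
\chi=(\mathrm{id}-k_a)(\mathrm{id}-k_b)(\mathrm{id}-k_c)\sum_{t\in C}p_t .
\]
It sends a permutation of a triple in $C$ to the corresponding permutation of $abc$, and every other word to $0$.

Let $v=v'$ be in $\Gamma$, and let $\alpha,\gamma$ be possibly empty words. The words $\alpha v\gamma$ and $\alpha v'\gamma$ have the same pattern of letters from $X$, $Y$ and $Z$. One is a permutation of a triple in $C$ iff the other is. So $\chi$ vanishes on the ideal generated by $\Gamma$. Hence $\chi(w)=\chi(xyz)=abc\neq0$, and $w$ has the stated form.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:triples}]
Take an instance of Post's correspondence problem~\cite{post}, with nonempty words over $\{1,2\}$. The program chooses a nonempty sequence of pairs, and generates the two concatenations $u_0\cdots u_{n-1}$ and $v_0\cdots v_{m-1}$ letter by letter. It represents their positions by $x_i=\nxt^i(\widehat x)$ and $z_j=\nxt^j(\widehat z)$. Six variables $s,l,r_1,r_2,r_\#,e$ are never reassigned and serve as \emph{states}. The program assumes the following equations.
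\[
\begin{array}{ll}
\text{For } i<n: & x_i\,s=x_{i+1}\,r_{u_i},\qquad x_i\,l=x_{i+1}\,l.\\[2pt]
\text{For } j<m: & r_{v_j}z_j=s\,z_{j+1},\qquad e\,z_j=e\,z_{j+1},\\
 & r_d\,z_j=l\,z_{j+1}\quad\text{for } d\in\{1,2,\#\}\setminus\{v_j\}.\\[2pt]
\text{At the end:}\quad & x_n\,s=x_n\,r_\#,\qquad x_n\,l=x_n\,e,\\
 & r_d\,z_m=l\,z_m\quad\text{for } d\in\{1,2\}.
\end{array}
\]
To do so, it keeps $x_i$ and the six products $x_iq$, one for each state $q$, in a bank of variables. To append a letter, it computes $x_{i+1}$ and its products in a second bank, makes the assumes, and copies the second bank to the first. It treats $z_j$ and the products $qz_j$ in the same way. It also saves $x_0s$ and $z_0$. Finally it computes $(x_0s)z_0$ and $(x_ne)z_m$ in two new variables. The postcondition says that these are equal.

\emph{Coherence.} Let $Y$ contain the states and $Z$ the terms $z_j$. Let $X$ contain the terms $x_i$, the terms used for choices, and the remaining initial values. Add one spare letter to each set. For a prefix $\sigma$, let $M_\sigma$ be the $E$-algebra presented by these generators and the equations assumed in $\sigma$.

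Suppose that two of the terms computed by the execution are equal in $M_\sigma$. Multiply both by the spare letters that complete the first to a triple, and apply Lemma~\ref{lem:triples}. Spare letters occur in no equation. It follows that the generators are distinct, and that products of different shapes are distinct. Two products of length two are equal only if a chain of assumed equations joins them.

In particular, $\nxt$ and $R$ can be interpreted on $M_\sigma$ so that $\sigma$ is feasible. So $\cong_\sigma$ makes no further identifications. An equality assume merges only the classes of the two terms it compares, and neither is dropped. A newly computed term is inequivalent to all earlier ones, except that the last product may equal the one just before it, which is still held. So the program is coherent.

\emph{Correctness.} Orient the displayed equations from left to right. Each triple has at most one outgoing edge, so each component has at most one sink. The path from $(x_0,s,z_0)$ compares the two words. If they are equal, it ends in the sink $(x_n,r_\#,z_m)$. Otherwise it enters state $l$, moves to $x_n$, enters state $e$, and ends in the sink $(x_n,e,z_m)$.

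So if the words differ, the postcondition follows by associativity. If they are equal, it fails in the presented algebra by Lemma~\ref{lem:triples}. The program is therefore correct iff the instance has no solution.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}
\label{app:periodic}

A \emph{successor program} has nondeterministic control and registers over $\Nat$ that start at $0$. Its instructions are $r:=0$, $\inc r$, and assumes of $r=r'$ or $r\neq r'$ for distinct registers. For a congruence $\equiv$ of $(\Nat,+1)$, an execution is \emph{$\equiv$-feasible} if its assumes hold when $=$ is read as $\equiv$. We write $r:=r'$ for $r:=0;(\inc r)^*;\assume(r=r')$.

\begin{lemma}
\label{lem:succ}
From a two-counter machine one can compute a successor program $Q$, without disequality assumes and with distinguished registers $d,d'$, such that the following hold.
\begin{enumerate}
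\item If the machine halts, some execution is feasible in $\Nat$ and ends with $d\neq d'$.
\item Otherwise, for every $\equiv$, every $\equiv$-feasible execution ends with $d\equiv d'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a program $Q_0$ that uses disequalities. A register represents the least number congruent to its content. These least numbers form an initial segment of $\Nat$. A zero test is a comparison with a register holding $0$. A nonzero counter $r$ is decremented by
\[
z:=0;\ z':=0;\ \inc z';\ \while\,(z'\neq r)\,\{\inc z;\ \inc z'\};\ r:=z .
\]
A counter $r$ is incremented by
\[
\begin{array}{l}
r':=r;\ \inc r';\ z:=0;\ \assume(z\neq r');\\
\while\,(z\neq r)\,\{\inc z;\ \assume(z\neq r')\};\ r:=r' .
\end{array}
\]
The increment succeeds exactly when the next number is again least in its class. Hence every complete $\equiv$-feasible execution of $Q_0$ describes a halting run. Conversely, a halting run gives an execution that is feasible in $\Nat$.

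The program $Q$ gives arbitrary values to new registers $d,d'$ and then runs $Q_0$. Each $\assume(r\neq r')$ is replaced by the following, where $u,v,v'$ are new.
\begin{enumerate}
\item[(a)] Set $u:=d$.
\item[(b)] Repeat this step any number of times. Set $(v,v')$ to $(r,r')$ or to $(r',r)$, execute $(\inc v;\inc v')^*$, assume $u=v$, and set $u:=v'$.
\item[(c)] Assume $u=d'$.
\end{enumerate}
If $r\equiv r'$, then $u\equiv d$ after each round, and (c) gives $d\equiv d'$. So a $\equiv$-feasible execution of $Q$ with $d\not\equiv d'$ yields one of $Q_0$. This proves (2).

For (1), let $b\geq1$ bound all values in a feasible execution of $Q_0$ over $\Nat$. Choose $d=b$ and $d'=b+b!$. Each round of (b) can add $|r-r'|$ to $u$, and this number divides $b!$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:periodic}]
Some model of $\Aa$ has an element $g$ whose positive powers are distinct. Otherwise, by compactness, there would be an $n$ such that every element has a repetition among its first $n$ powers. Then $\Aa$ would imply $x^n=x^{n+n!}$.

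Let $Q$ be given by Lemma~\ref{lem:succ}, with registers numbered $1,\dots,k$. Our program has variables $p,q,h_1,\dots,h_k$ that are never reassigned. For each pair of them, a preamble computes both products and assumes that they are equal. It also computes $qq$ and all $h_i(qq)$. Every term of the preamble is kept permanently in its own variable.

The program then simulates $Q$. At time $t$, starting from $t=2$, it maintains
\[
z=q^t,\qquad x_i=h_i\,p^{c_i}q^{t-c_i},
\]
where $c_i\leq t$ is the content of register $i$. Each instruction advances the time by one. The program first sets $z:=zq$. It then sets $x_i:=x_ip$ if register $i$ is incremented, $x_i:=h_iz$ if it is reset, and $x_i:=x_iq$ otherwise. If the instruction compares registers $i$ and $j$, the program continues with
\[
y:=x_ih_j;\quad y':=x_jh_i;\quad \assume(y=y').
\]
At the final time $T$, it computes $z\,x_d\prod_{i\neq d}h_i$ and $z\,x_{d'}\prod_{i\neq d'}h_i$ from left to right, with a new variable for every product. The postcondition says that the two results are equal.

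\emph{Coherence.} Let $N=2^{k+1}$. Interpret $p$ and $q$ as $g^N$, and $h_i$ as $g^{2^i}$. Interpret the other initial values and the terms used for choices as distinct odd powers of $g$. Every execution is then feasible, for a suitable $R$.

The products in the preamble have even exponents below $3N$. Those computed at time $t\geq3$ have exponents $tN$, $tN+2^i$ and, for a comparison, $tN+2^i+2^j$. The final products have exponents at least $2TN$, which exceeds all of these. So two computed terms can have the same value only if both are held permanently, or if they are the terms $y,y'$ of one comparison. In the second case, both are held until their equality has been assumed. Equivalent terms have equal values in this model, so both conditions of coherence hold.

\emph{Correctness.} If the machine halts, take the execution in Lemma~\ref{lem:succ}(1). Interpret $p$ as $g^2$, and $q$ and all $h_i$ as $g$. The assumes hold and the postcondition fails.

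Suppose that the machine does not halt, and take an execution that is feasible in some model. There $p,q,h_1,\dots,h_k$ commute. Put
\[
W(a)=h_1\cdots h_k\,p^aq^{2T-a}\qquad(0\leq a\leq 2T).
\]
The postcondition is $W(c_d)=W(c_{d'})$. Multiplying an assumed equation by suitable factors shows that each compared pair of contents $(c,c')$ satisfies $W(c+s)=W(c'+s)$ for $0\leq s\leq T$.

Let $\approx$ be the least equivalence on $\{0,\dots,T\}$ that contains the compared pairs, and relates $a+1$ to $b+1$ whenever $a\approx b$ and $a,b<T$. Successor is a partial function on its classes. Completing that function shows that $\approx$ is the restriction of a congruence of $(\Nat,+1)$. By Lemma~\ref{lem:succ}(2), $c_d\approx c_{d'}$.

The relation $\approx$ is reached from equality by at most $T$ merges of classes, each justified by one of its two rules. By induction, after $j$ merges all related $a,b$ satisfy $W(a+s)=W(b+s)$ for $0\leq s\leq T-j$. Taking $s=0$ gives the postcondition. So the program is correct iff the machine does not halt, which is undecidable~\cite{minsky}.\qed
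\end{proof}

\subsection{Proof of Theorem~\ref{thm:check}}
\label{app:check}

\begin{proof}
Suppose that $E$ does not collapse triples. Change the end of the program in Appendix~\ref{app:triples} so that it computes $(x_0s)z_0$, overwrites it, and then computes $(x_nr_\#)z_m$. This violates memoizing exactly when the two words are equal. There is no other violation.

Now let $E$ be a ring theory that implies no law $mx=0$. Distinct integer combinations of generators are then distinct in the free $E$-ring, as one sees by setting all but one generator to $0$. The program again generates the two words of a candidate solution. It has constants $a,h,h'$ and makes no assumes other than its choices.

For the first word, it starts with $x:=h+a$ and $y:=h$. For a letter $c\in\{1,2\}$, it triples $x$ and $y$ by additions and then adds $a$ to $x$ exactly $c$ times. Thus $x-y=Ka$, where the ternary expansion of $K$ is $1$ followed by the word. It treats the second word in the same way, using $x',y',h'$. All terms computed so far have distinct vectors of coefficients. Finally it computes $x-y$, overwrites it, and computes $x'-y'$. Memoizing fails exactly when the words are equal.

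In both cases, the program is coherent iff the instance of Post's problem has no solution.\qed
\end{proof}

\section{Proofs from Section~\ref{sec:dec}}

To prove a theory streamable, it suffices to express in MSO that the presentation entails the equality of two given nodes.

\subsection{Proof of Theorem~\ref{thm:semigroup}}
\label{app:semigroup}

\begin{proof}
Identifying the variables in $xyz=f$ gives $x^3=x^{3+n}$ for some $n\geq1$. So the presented semigroup $S$ is finite, $s^{3n}$ is idempotent for each $s\in S$, and all subgroups have exponent dividing $n$. Let $S^3$ be the ideal of products of three elements.

\emph{Elements of $S^3$.} Each $u\in S^3$ is a product of arbitrarily many factors. In a long enough product some factor occurs $3n$ times, so $u=eu$ for an idempotent $e$. Some variable occurs $k\geq2$ times in $f$. Substituting $u$ for it and $e$ for the others gives $u=u^k$. So $u$ lies in a subgroup.

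Let $u\neq v$ be in $S^3$, and put $e=u^{3n}$ and $e'=v^{3n}$. After exchanging $u$ and $v$ if necessary, either $e=e'$ or $ee'\neq e$. Let $G$ be the group of units of the monoid $eS$. A character $\chi$ of $G$ gives a homomorphism on $S$, which sends $s$ to $\chi(es)$ if $es\in G$ and to $0$ otherwise. If $ee'\neq e$, it sends $v$ to $0$ and $u$ to a nonzero value. If $e=e'$, then $u,v\in G$ and some character separates them. The image is a model of $E$ with at most $n+1$ elements.

It follows that two nodes are equal in $S$ iff both of these conditions hold.
\begin{enumerate}
\item[(i)] They receive the same value under every assignment that satisfies the presentation in a model of $E$ with at most $n+1$ elements.
\item[(ii)] They are equal in the quotient $S/S^3$, which collapses $S^3$ to a zero.
\end{enumerate}
Condition (i) quantifies over labelings and is expressible in MSO. For monoids, $S^3=S$ and (ii) is vacuous.

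\emph{The quotient $S/S^3$.} For semigroups, this quotient has the same presentation as $S$, taken modulo $E_0=E\cup\{xyz=x'y'z'\}$. Modulo $E_0$, every word is a letter, a commutative product of two letters, or $0$. An identity between a letter and a different word makes $E_0$ trivial, and then (ii) is vacuous. Any other identity between different words of these forms makes both sides $0$, as one sees by setting to $0$ a letter that occurs on one side only. So the only remaining possibilities are that $E_0$ implies $xx=0$, or $xy=0$, or neither.

Call a $\sim$-class \emph{composite} if it contains the result of a definition $o=o_1o_2$. Multiplying such a definition by a generator $o'$ yields $oo'=0$, and further multiplication yields nothing new. So equality of nodes in $S/S^3$ is the equivalence generated by $\sim$ and the following pairs:
\begin{itemize}
\item the results of two definitions with the same unordered pair of argument classes;
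\item the results of two definitions that both \emph{vanish}.
\end{itemize}
Here a definition vanishes if one of its argument classes is composite, or if $E_0$ implies $xy=0$, or if its argument classes coincide and $E_0$ implies $xx=0$. This equivalence is a transitive closure, so (ii) is expressible in MSO.\qed
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:ring} and Theorem~\ref{thm:ring}}
\label{app:ring}

We use the following classical facts~\cite{herstein}. The radical $J$ of a finite ring $R$ is nilpotent, $R/J$ is a product of matrix rings over finite fields, and orthogonal idempotents lift from $R/J$ to $R$. A finitely generated algebra over a field, whose elements are algebraic of bounded degree, is finite-dimensional. Below, \emph{bounded} means bounded in terms of $E$ alone.

\begin{proof}[of Lemma~\ref{lem:ring}]
Let $F$ be the free $E$-ring on $Y$. For each prime $p$ dividing $m$, all elements of $F/pF$ are roots of the nonzero polynomial $x^3-f(x,x,x)$. So $F/pF$ is finite. Since $mF=0$, the ring $F$ is finite. In particular, a model of $E$ with boundedly many generators has bounded size.

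\paragraph{(2) implies (1).}
Suppose that $u=0$ is entailed. Then $u=\sum_{j,k}a_{jk}\,r_j\,b_{jk}$ in $F$, for some $a_{jk},b_{jk}\in F^1$. Given $S$ and $g$, put $\lambda_j=\sum_k g(a_{jk})\otimes g(b_{jk})$. Every test then has $h(u)=\sum_j\lambda_jh(r_j)$.

\paragraph{(1) implies (2).}
Choose an ideal of $F$ that is maximal among those containing all $r_j$ and not containing $u$. Let $\pi:F\to R$ be the quotient map. Every nonzero ideal of $R$ contains $\pi(u)\neq0$. Let $J$ be the radical of $R$. Collapse of triples gives $J^3\subseteq J^4$, so $J^3=0$.

\paragraph{Step 1: Splitting $R$ into bounded pieces.}
Write $R/J=S_1\times\dots\times S_n$ with each $S_i$ simple. A matrix ring over a finite field is generated by two elements, namely a cyclic permutation matrix and a primitive field element placed in one diagonal entry. So each $S_i$ has bounded size.

Lift the units of the $S_i$ to orthogonal idempotents $e_1,\dots,e_n$, and put $e_0=1-\sum_{i\geq1}e_i\in R^1$. For $i\geq1$, choose a two-generated subring $A_i\subseteq e_iRe_i$ that maps onto $S_i$. Then $A=\bigoplus_{i\geq1}A_i$ is a subring, and $R=A+J$.

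Let $M$ be either of the bimodules $J/J^2$ and $J^2$. It is annihilated by $J$ on both sides, and $M=\bigoplus_{i,i'\geq0}e_iMe_{i'}$. With the convention $S_0=\Int/m$, the summand $e_iMe_{i'}$ is a module over $S_i\otimes S_{i'}^{\mathrm{op}}$. Its submodules are sub-bimodules of $M$. The ring $S_i\otimes S_{i'}^{\mathrm{op}}$ has bounded size. It equals $\Int/m$ if $i=i'=0$, and is semisimple otherwise. In both cases, its finite modules are direct sums of cyclic modules, which have bounded size.

Apply this first to $J^2$. Its cyclic summands are ideals of $R$, and any two nonzero ideals of $R$ intersect. So $J^2$ has bounded size, and $J^2=e_sJ^2e_t$ for some $s,t$. If $J^2=0$, take $s=t=0$. Define
\[
S=\prod_{i\in\{s,t\}\setminus\{0\}}S_i ,
\]
let $\beta:R\to S$ be the projection, and let $g$ be the restriction of $\beta\pi$ to $Y$. The kernel of $\beta$ is $J+\sum_{i\neq s,t}A_i$, and it annihilates $J^2$ on both sides.

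Next consider $M=J/J^2$. For $i\geq1$, the image of $A_i\cap J$ is a submodule of the semisimple module $e_iMe_i$, so it has a complement. Hence
\begin{equation}
\label{eq:split}
R/J^2=\overline A\oplus\bigoplus_{k\in K}M_k ,
\end{equation}
where $\overline A$ is the image of $A$ and the $M_k$ are sub-bimodules of $M$ of bounded size. Fix a lift in $J$ of each element of each $M_k$. For $y\in Y$, write
\[
\pi(y)=\alpha_y+w_y+\sum_{k\in K}\mu_{y,k},
\]
where $\alpha_y\in A$, $w_y\in J^2$, and $\mu_{y,k}$ is one of the fixed lifts for $M_k$.

\paragraph{Step 2: Switching pieces off.}
Let $\Omega$ be the disjoint union of $K$ and $\{1,\dots,n\}\setminus\{s,t\}$. For $T\subseteq\Omega$, let $\varepsilon_T$ be the sum of the idempotents $e_i$ with $i\in T\cup\{0,s,t\}$. Define a homomorphism $h_T:F\to R$ by
\[
h_T(y)=\varepsilon_T\Big(\alpha_y+w_y+\sum_{k\in T\cap K}\mu_{y,k}\Big)\varepsilon_T\qquad(y\in Y).
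\]
Then $h_\Omega=\pi$, and $\beta h_T(y)=g(y)$ for every $T$.

Deleting the summands $M_k$ with $k\notin T$ from~\eqref{eq:split} is a ring endomorphism of $R/J^2$. So is the map $r\mapsto\varepsilon_Tr\varepsilon_T$, because $\varepsilon_Tr(1-\varepsilon_T)$ and $(1-\varepsilon_T)r'\varepsilon_T$ both lie in $J$. Modulo $J^2$, the map $h_T$ is $\pi$ followed by these two endomorphisms. Since $\pi(r_j)=0$, we obtain
\[
h_T(r_j)\in J^2\qquad\text{for all } j \text{ and } T.
\]

Suppose that $|T|\leq5$. Then the values $h_T(y)$ lie in a set of bounded size, however large $Y$ is. Let $B_T$ be the subring generated by these values and by the $A_i$ with $i\in\{s,t\}\setminus\{0\}$. It has bounded size, and $\beta$ maps it onto $S$. Let $c_E$ be this bound. Then $B_T$, with $\beta$ and $h_T$, is a test.

\paragraph{Step 3: Five pieces suffice.}
Let $\lambda_1,\dots,\lambda_\ell$ be given. Lift them to $\tilde\lambda_j\in R^1\otimes R^1$, and put
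\[
\Phi(T)=h_T(u)-\sum_j\tilde\lambda_j\,h_T(r_j).
\]
On $J^2$, the action of $\tilde\lambda_j$ does not depend on the lift. So it remains to find $T$ with $|T|\leq5$ and $\Phi(T)\neq0$.

The element $h_T(y)$ is a sum of pieces $e_i\alpha_ye_i$, $e_iw_ye_{i'}$ and $e_i\mu_{y,k}e_{i'}$. A piece is present exactly when those of its indices that belong to $\Omega$ lie in $T$. Expand the image of a word under $h_T$ into products of pieces. In a nonzero product, adjacent idempotents agree, and at most two pieces are of the second or third kind, since $J^3=0$. Such a product involves at most three idempotent indices and at most two indices from $K$. Therefore
\[
\Phi(T)=\sum_{U\subseteq T,\ |U|\leq5}c_U
\]
for elements $c_U\in R$ that do not depend on $T$. As $\Phi(\Omega)=\pi(u)\neq0$, some $c_U$ is nonzero. For a minimal such $U$, we have $\Phi(U)=c_U\neq0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ring}]
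First suppose that the signature has no unit. Apply Lemma~\ref{lem:ring} with the nodes as generators, and with $u$ the difference of the two given nodes. The polynomials $r_j$ come from the definitions and the labeled pairs. For a given alphabet, each position carries at most a fixed number of them, and the nodes they mention are MSO-definable from that position.

There are finitely many choices of $S$, $B$ and $\beta$ up to isomorphism. The maps $g$ and $h$ and the sequence $(\lambda_j)$ are labelings of positions by finite sets. The sum $\sum_j\lambda_jh(r_j)$ is checked by labeling the positions with its partial sums in $B$. So condition (2) of the lemma is expressible in MSO.

Now suppose that there is a unit. Let $E^-$ be the set of consequences of $E$ that do not mention $1$. An identity $c+p=0$, where $c$ is an integer and $p$ has no constant term, is equivalent to the pair $cx=0$ and $p=0$. So every model of $E^-$ that has a unit is a model of $E$. Add a generator $\iota$ at one more initial position, and use it in place of $1$. Add the relations $\iota o=o\iota=o$ for all generators $o$, including $\iota$. Entailment from the new presentation modulo $E^-$ agrees with entailment from the old one modulo $E$, and the first case applies.\qed
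\end{proof}

\section{Proof of Theorem~\ref{thm:combine}}
\label{app:combine}

We may assume that $\Aa$ is satisfiable and that there is at least one variable. Treat each uninterpreted function symbol as a theory of its own, and call the resulting theories $E_1,\dots,E_k$. An equivalence $\sim$ on the nodes of $\sigma$ is \emph{admissible} if
\begin{itemize}
\item it is $E_i$-closed for every $i$;
\item it contains every pair assumed equal and no pair assumed distinct; and
\item the relation symbols can be interpreted on its classes so that the relational axioms and the relational assumes hold.
\end{itemize}
For local equivalences, admissibility is expressible in MSO. For the last item, close the positive assumes under $\sim$ and under the required reflexivity, symmetry and transitivity. Then check the negative assumes and irreflexivity.

The relational axioms are universal and do not mention equality. So they remain true when relations are pulled back along any map. In particular, the last item passes from an equivalence to every finer one.

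\begin{lemma}
\label{lem:admissible}
An equivalence is admissible iff it is the equality of node values in some model of $\Aa$ in which $\sigma$ is feasible. If $\sigma$ is feasible, then $\cong_\sigma$, viewed on nodes, is the least admissible equivalence.
\end{lemma}

\begin{proof}
A model clearly gives an admissible equivalence. Conversely, let $\sim$ be admissible. If it has one class, take a one-element model. Otherwise, for each $i$, the presented $E_i$-algebra keeps the classes distinct and so has at least two elements. It embeds diagonally in a countably infinite subalgebra of its infinite power. Identify these $k$ algebras by bijections that respect the classes. Interpret the relations by pulling back along a retraction onto the classes. This is the required model.

The relation $\cong_\sigma$ on nodes is therefore the intersection of all admissible equivalences. Each of the three conditions is preserved by this intersection.\qed
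\end{proof}

\begin{lemma}
\label{lem:local}
If $\sigma$ is feasible and coherent, then $\cong_\sigma$ is local.
\end{lemma}

\begin{proof}
We use induction on $\sigma$. The initial nodes share a window. Suppose that a step creates a node equivalent to an older one. By memoizing, the new node is equivalent to a node in the window of that step. Suppose that an assume newly equates two nodes. By early assumes, neither was dropped, so each was already equivalent to a node in the window. In both cases, the new equivalence is generated by the old one and pairs from the window.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:combine}]
Let $L$ be the set of executions that have a local admissible equivalence. It is effectively MSO-definable, hence effectively regular. Lemmas~\ref{lem:admissible} and~\ref{lem:local} give part (1).

\emph{Verification.} Write the negated postcondition in disjunctive normal form. Each disjunct gives a word $\tau$ of disequality and relational assumes. The program is incorrect iff some $\rho\tau$ is feasible, where $\rho$ is one of its executions. In that case $\rho$ is feasible and coherent, so $\cong_\rho$ is local. It is also admissible for $\rho\tau$, because it is finer than $\cong_{\rho\tau}$ and $\tau$ assumes no equality. So the program is incorrect iff some $\rho\tau$ lies in $L$. This is an emptiness test for a regular language.

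\emph{Coherence.} For a prefix $\sigma$, let $\eta_\sigma$ be the intersection of its local admissible equivalences. This relation is MSO-definable, and it equals $\cong_\sigma$ when $\sigma$ is feasible and coherent. Call a node \emph{live} if it is $\eta_\sigma$-related to a node that a variable points to after $\sigma$. Call the step from $\sigma$ to $\sigma a$ \emph{good} if $\sigma a$ has a local admissible equivalence $\sim$ with the following property. Whenever $o$ is a node of $\sigma$, $o\sim o'$ and $(o,o')\notin\eta_\sigma$, the node $o$ is live.

Suppose that $\sigma$ is feasible and coherent. Then the step is good iff $\sigma a$ is feasible and coherent. In one direction, $\cong_{\sigma a}$ is contained in $\sim$. In the other, take $\sim$ to be $\cong_{\sigma a}$. So an execution is feasible and coherent iff all its steps are good.

It remains to consider the first step that is not good. If it is an assume made when no term is dropped, it respects coherence, so it must make the execution infeasible. All terms are then equivalent, and every continuation is coherent.

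In all other cases, this step violates coherence. If the execution stays feasible, this follows from the previous paragraph's equivalence between good steps and feasible coherent ones. If it becomes infeasible, the step is an assume that equates a dropped term with every other term.

Hence an execution is coherent iff all its steps are good, or the first step that is not good is an assume made when every node is live. This is expressible in MSO, which proves part (2). Checking coherence of a program is then an inclusion test between regular languages.\qed
\end{proof}

\end{document}
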